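# A Second Network Time Scale in Distributed Optimization under Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly convex composite optimization over a mesh network whose agents hold similar losses. The known optimal number of communications carries the network factor $\sqrt{t_{\rm rel}}$, where $t_{\rm rel}$ is the inverse spectral gap. We show that this is a special case of $(t\,t_{\rm rel})^{1/4}$, where $t$ depends on how the losses differ. If agents may lack curvature in some directions, so that only the upper half of the similarity condition holds, then $t$ is the *hitting time* of the network. If the differences between losses average out within $t$ gossip steps, the factor can fall to $t_{\rm rel}^{1/4}$. One algorithm attains both rates. It couples the agents' subproblems through the graph Laplacian, and its complexity is governed by the electrical energy of the Hessian differences. Lower bounds for span algorithms show that both rates are optimal up to logarithmic factors.

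## 1 INTRODUCTION

A network of $m$ agents with no server aims to solve

$$\min_{x\in\mathbb R^d}\ u(x)\triangleq f(x)+r(x),\qquad f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x).\tag{P}$$

Agent $i$ holds the convex loss $f_i$, the average $f$ is $\mu$-strongly convex, and the convex regularizer $r$ is shared. Neighbors exchange vectors through a gossip matrix with spectral gap $1-\rho$. We write $t_{\rm rel}=1/(1-\rho)$.

**Similarity over mesh networks:** Tian et al. (2022) assume that

$$-\beta I\preceq\nabla^2f_i(x)-\nabla^2f(x)\preceq\beta I\qquad\text{for all }i,x.\tag{1}$$

Their method, ACC-SONATA, needs $\widetilde O(\sqrt{\beta/\mu}\,\sqrt{t_{\rm rel}}\,\log 1/\varepsilon)$ communications, and they prove a matching lower bound. The rate is a data term times a network term. In the hard instance, two large blocks of agents with different losses sit at opposite ends of a line.

**Two situations this rate does not describe:** First, agents may have *blind spots*, such as a missing feature. Take $d=m$ and $\nabla^2f_i=A-b\,e_ie_i^\top$ with $A\succeq bI$. The left inequality in (1) needs $\beta\approx b$, while the right one holds with $b/m$. Other agents can supply the missing curvature, at a cost that should depend on the network.

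Second, differences may *cancel locally*. Topologies are sometimes designed so that small neighborhoods represent the whole dataset (Bellet et al., 2022). Neither $\beta$ nor $\rho$ detects this, since both are unchanged when the losses are permuted among the nodes. This leads us to ask:

> **Which features of a mesh network determine the communication complexity when agents have blind spots, or when their differences cancel locally?**

**Table 1.** Communication rounds, omitting logarithms and an additive $\sqrt{t_{\rm rel}}$. The constants are defined in Sec. 2, and "scv" means strongly convex. Always $\sigma\le\delta\sqrt{t_{\rm rel}}$, $\delta\le\beta$ and $t_{\rm hit}\le m\,t_{\rm rel}$.

| Algorithm | Problem | Similarity | Rate |
|---|---|---|---|
| ACC-SONATA (Tian et al., 2022) | $f$ scv, any $r$ | uniform | $\sqrt{\beta/\mu}\;t_{\rm rel}^{1/2}$ |
| Accelerated SPDO (Takezawa et al., 2025) | $f_i$ scv, $r\equiv0$ | mean square | $\sqrt{\delta/\mu}\;t_{\rm rel}^{1/2}$ |
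| The same, using $\delta\le\sqrt m\,\beta_+$ | $f_i$ scv, $r\equiv0$ | upper | $\sqrt{\beta_+/\mu}\;m^{1/4}t_{\rm rel}^{1/2}$ |
| **Coupled SONATA (this work)** | $f$ scv, any $r$ | electrical | $\sqrt{\sigma/\mu}\;t_{\rm rel}^{1/4}$ |
| **Coupled SONATA (this work)** | $f$ scv, any $r$ | upper | $\sqrt{\beta_+/\mu}\;(t_{\rm hit}t_{\rm rel})^{1/4}$ |

### 1.1 Contributions

**(i) Algorithm design:** We tie the local subproblems of SONATA together with a Laplacian penalty. Its weight is chosen so that solving the coupled problem costs about as much as one averaging over the network.

**(ii) Guarantees:** The complexity depends on a constant $\sigma$, which measures the energy of the electrical flow that cancels the Hessian differences. The bound is never worse than the communication bound of Takezawa et al. (2025). It improves on it by up to $t_{\rm rel}^{1/4}$ when differences cancel locally. Under upper similarity alone, it gives the network factor $(t_{\rm hit}t_{\rm rel})^{1/4}$.

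**(iii) Lower bounds:** Two new constructions show that these factors are optimal over the whole range of both time scales. In particular, up to logarithms, dropping the lower half of (1) costs nothing on cycles and two-dimensional tori, and costs $m^{1/4}$ on complete graphs and hypercubes.

### 1.2 Related Works

• **Master/workers systems:** DANE (Shamir et al., 2014) uses the local losses as preconditioners. Arjevani and Shamir (2015) proved the $\sqrt{\beta/\mu}$ lower bound, which Kovalev et al. (2022) attained. Jiang et al. (2024) replaced $\beta$ by the mean-square constant $\delta$. Our Lemma 14 adapts their argument, which rests on the relative-error criterion of Monteiro and Svaiter (2013). Clients with curvature dips appear in the experiments of Wang (2026).

• **Mesh networks:** Scaman et al. (2017) identified the factor $\sqrt{t_{\rm rel}}$. SONATA (Sun et al., 2022), ACC-SONATA and SPDO exploit similarity, through constants that ignore where the agents sit. Placement-dependent measures of *gradient* heterogeneity have been used for decentralized SGD (Le Bars et al., 2023; Vogels et al., 2023). Hitting times appear in the analysis of random-walk methods (Even, 2023). We know of no such results for accelerated methods under Hessian similarity.

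• **Tools:** Accelerated methods for penalized consensus appear in Li et al. (2020) and Hanzely et al. (2020). Our lower bounds start from the split quadratic chain of Arjevani and Shamir (2015). They use subdivided expanders, as Kovalev et al. (2026) do for another purpose, and the standard amplification polynomial (e.g., Buhrman et al., 2007).

## 2 SETUP AND BACKGROUND

**Assumption 1.** The function $r$ is proper, closed and convex, with $0\in\operatorname{dom}r$. Each $f_i$ is convex, twice continuously differentiable and $L_{\rm mx}$-smooth on $\mathbb R^d$. The average $f$ is $\mu$-strongly convex on $\mathbb R^d$.

We put $\kappa_{\rm mx}=L_{\rm mx}/\mu$, and write $x^\star$ and $u^\star$ for the solution and value of (P).

**Assumption 2.** The graph is undirected and connected. The gossip matrix $W$ is symmetric, stochastic and positive semidefinite, and $w_{ij}>0$ exactly when $i=j$ or $\{i,j\}$ is an edge.

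Semidefiniteness can be arranged by passing to $(I+W)/2$. Let $\mathcal L=I-W$ and $\rho=\|W-11^\top/m\|$, and define

$$t_{\rm hit}\triangleq m\max_i\mathcal L^\dagger_{ii},\qquad\text{so that}\quad t_{\rm rel}\le t_{\rm hit}\le m\,t_{\rm rel}.$$

The number $m\mathcal L^\dagger_{ii}$ is the expected time for the random walk $W$ to reach $i$ from a uniform start (Aldous and Fill, 2002, Ch. 2).

Bold letters denote stacked vectors $\mathbf x=(x_i)_{i\in[m]}$, with $\langle\mathbf x,\mathbf y\rangle=\frac1m\sum_i\langle x_i,y_i\rangle$ and $\|\mathbf x\|_A^2=\langle\mathbf x,A\mathbf x\rangle$. We identify $x\in\mathbb R^d$ with $(x,\dots,x)$. The average is $\bar x$, and $\mathbf x_\perp=\mathbf x-\bar x$. We call $\mathbf x$ an *$\varepsilon$-solution* if

$$\|\mathbf x-x^\star\|^2\le\varepsilon\Delta_0,\qquad\Delta_0\triangleq\frac{u(0)-u^\star}{\mu}+\frac1{m\mu^2}\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2 .$$

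Throughout, $\varepsilon\le1/32$.

**Definition 3.** Let $E_i(x)=\nabla^2f_i(x)-\nabla^2f(x)$ and $\mathbf E(x)v=(E_i(x)v)_{i\in[m]}$. Taking suprema over $x$, $i$ and unit vectors $v$, the *upper*, *mean-square* and *electrical* similarity constants are

$$\beta_+=\sup v^\top E_i(x)v,\qquad\delta=\sup\|\mathbf E(x)v\|,\qquad\sigma=\sup\|\mathbf E(x)v\|_{\mathcal L^\dagger}.$$

Let $\Pi_t$ project onto the eigenvectors of $\mathcal L$ with eigenvalue below $1/t$. An instance is *$(\bar\delta,t,\gamma)$-oscillating* if $\delta\le\bar\delta$ and $\sup\|\Pi_t\mathbf E(x)v\|\le\gamma\bar\delta$.

Thus an oscillating dissimilarity decays on the scale of $t$ gossip steps, apart from a fraction $\gamma$. For $\mathbf g$ with mean zero, $\|\mathbf g\|^2_{\mathcal L^\dagger}$ is the energy per node of the electrical flow with sources $g_i$ and conductances $w_{ij}$.

**Proposition 4.** *Under Assumptions 1 and 2:*

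1. *$\sigma\le\delta\sqrt{t_{\rm rel}}$ and $\delta\le L_{\rm mx}$.*
2. *$\sigma\le\beta_+\sqrt{t_{\rm hit}}$ and $\delta\le\beta_+\sqrt m$.*
3. *A $(\bar\delta,t,\gamma)$-oscillating instance has $\sigma^2\le\bar\delta^2(t+\gamma^2t_{\rm rel})$.*
4. *Suppose the agents split into groups, each with average Hessian $\nabla^2f$. If the Laplacian of the edges inside each group has spectral gap at least $1/t$, then $\sigma\le\delta\sqrt t$.*

### 2.1 Lower Complexity Bounds

We use the span oracle of Tian et al. (2022), recalled in Definition 10. It allows exact local solves and any number of vectors per round. Its *basic* form is invariant under rotations, and its *extended* form also allows diagonal scalings. Below, $C_0$ is an absolute constant. The instances are quadratic, have $r=0$, and satisfy Assumptions 1 and 2. The proofs are in Appendix A.

**Theorem 5 (blind spots).** *Let $1\le t_1\le t_2$ and $\bar\beta\ge C_0\mu$. There are a network with $t_{\rm rel}\le C_0t_1$ and $t_{\rm hit}\le C_0t_2$, and an instance with $\beta_+\le\bar\beta$, such that the following holds. Any algorithm with the extended oracle that finds an $\varepsilon$-solution in $R$ rounds has*

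$$R\ \ge\ \frac{(t_1t_2)^{1/4}}{C_0}\sqrt{\frac{\bar\beta}{\mu}}\,\log\frac1\varepsilon .$$

**Theorem 6 (local cancellation).** *Let $1\le t_1\le t_2$, $\gamma\in(0,1]$ and $\bar\delta\ge C_0\mu\sqrt{t_2/t_1}$. There are a network with $t_{\rm rel}\le C_0t_2$ and a $(\bar\delta,C_0t_1,\gamma)$-oscillating instance such that the following holds. Any algorithm with the basic oracle that finds an $\varepsilon$-solution in $R$ rounds has*

$$R+4\sqrt{t_2}\ \ge\ \frac{(t_1t_2)^{1/4}}{C_0\log\frac{2t_2}{\gamma t_1}}\sqrt{\frac{\bar\delta}{\mu}}\,\log\frac1\varepsilon .$$

The fraction $\gamma$ enters only through a logarithm. With $t_1=1$ and polynomially small $\gamma$, the differences cancel almost exactly among nearby agents. The global factor $t_2^{1/4}$ still multiplies $\sqrt{\bar\delta/\mu}$.

### 2.2 A Building Block: The Coupled Subproblem

Let $D_i(x,z)=f_i(x)-f_i(z)-\langle\nabla f_i(z),x-z\rangle$. For $\tau>0$ and $\lambda=\tau\,t_{\rm rel}$, define

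$$\mathbf T(\mathbf z,\mathbf y)=\arg\min_{\mathbf x}\ \frac1m\sum_{i}\Big[D_i(x_i,z_i)+\langle y_i,x_i\rangle+r(x_i)\Big]+\frac\tau2\|\mathbf x-\mathbf z\|^2+\frac\lambda2\|\mathbf x\|_{\mathcal L}^2.\tag{2}$$

Without the last term, (2) is the local step of SONATA.

We solve (2) by FISTA, with the last term as the $\lambda$-smooth part. Each step takes one communication round and one exact local proximal solve. After $j$ steps from $\mathbf x^0$, the objective gap is at most $2\lambda\|\mathbf x^0-\mathbf T\|^2/(j+1)^2$ (Beck and Teboulle, 2009, Thm. 4.4). Problem (2) is $\tau$-strongly convex, so $\lceil4\sqrt{t_{\rm rel}}\rceil$ steps halve the distance to $\mathbf T$. With restarts, the distance shrinks by a factor $\eta\le1/2$ in $O(\sqrt{t_{\rm rel}}\log1/\eta)$ rounds.

The same order of rounds suffices to apply a Chebyshev polynomial $\widehat W$ of $W$ with $\widehat W1=1$ and $\|\widehat W-11^\top/m\|\le\eta$ (Scaman et al., 2017).

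## 3 COUPLED SONATA

Write $\nabla F(\mathbf z)=(\nabla f_i(z_i))_{i\in[m]}$.

> **Algorithm 1: Coupled SONATA**
>
> **Input:** $\tau$, $\eta$, $\alpha=\sqrt{\mu/(2\tau+\mu)}$; $\ \mathbf x^0=\mathbf z^0=0$, $\ \mathbf y^0=\widehat W\nabla F(0)$.
>
> **for** $k=0,1,2,\dots$ **do**
>
> **(S.1) Coupled solve.** With $\mathbf T^k=\mathbf T(\mathbf z^k,\mathbf y^k)$, compute $\hat{\mathbf x}$ such that $\|\hat{\mathbf x}-\mathbf T^k\|\le\eta\|\mathbf z^k-\mathbf T^k\|$.
>
> **(S.2) Averaging and extrapolation.** Set $\mathbf x^{k+1}=\widehat W\hat{\mathbf x}$ and $\mathbf z^{k+1}=\mathbf x^{k+1}+\frac{1-\alpha}{1+\alpha}(\mathbf x^{k+1}-\mathbf x^k)$.
>
> **(S.3) Tracking.** Set $\mathbf y^{k+1}=\widehat W\big(\mathbf y^k+\nabla F(\mathbf z^{k+1})-\nabla F(\mathbf z^k)\big)$.
>
> **end for**

**Algorithm rationale:** The average of the local solutions approximates a proximal step on $u$. The error is an inner product between the Hessian differences and the agents' disagreement. In uncoupled methods only the proximal term restrains this disagreement, and the analysis requires $\tau\gtrsim\delta$.

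The penalty restrains the disagreement in the norm $\|\cdot\|_{\mathcal L}$, so the differences are measured in the dual norm $\|\cdot\|_{\mathcal L^\dagger}$. The requirement becomes $\tau\lambda\ge\sigma^2$. Each iteration already spends about $\sqrt{t_{\rm rel}}$ rounds on averaging, so we can afford $\lambda/\tau=t_{\rm rel}$. This permits $\tau=\sigma/\sqrt{t_{\rm rel}}$.

### 3.1 Convergence Analysis

**Theorem 7.** *Let Assumptions 1 and 2 hold. Take $\max\{\mu,\sigma/\sqrt{t_{\rm rel}}\}\le\tau\le L_{\rm mx}$ and $\eta=(2\kappa_{\rm mx})^{-C}$, where $C$ is a sufficiently large absolute constant. Then*

$$\|\mathbf x^k-x^\star\|^2\le24\,\Delta_0\,(1-\alpha/4)^{2k}.$$

*With the smallest admissible $\tau$, Algorithm 1 finds an $\varepsilon$-solution in*

$$O\left(\Big(\sqrt{t_{\rm rel}}+t_{\rm rel}^{1/4}\sqrt{\frac\sigma\mu}\Big)\log(2\kappa_{\rm mx})\,\log\frac1\varepsilon\right)\tag{3}$$

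*communication rounds.*

The proof is in Appendix B. Combining the theorem with Proposition 4 answers our question.

**Corollary 8.** *The term $t_{\rm rel}^{1/4}\sqrt{\sigma/\mu}$ in (3) is at most*

$$(t_{\rm hit}\,t_{\rm rel})^{1/4}\sqrt{\beta_+/\mu}.$$

*For a $(\bar\delta,t,\gamma)$-oscillating instance with $\gamma^2\le t/t_{\rm rel}$, it is also at most $(2\,t\,t_{\rm rel})^{1/4}\sqrt{\bar\delta/\mu}$.*

These bounds match Theorems 5 and 6 up to logarithms, since $\kappa_{\rm mx}$ is polynomial in the stated parameters on both hard instances. The condition on $\bar\delta$ in Theorem 6 is the regime where the second term of (3) dominates.

**Other spectral weights:** Define $\sigma_s$ like $\sigma$, with $(\mathcal L^\dagger)^s$ in place of $\mathcal L^\dagger$, so that $\sigma_0=\delta$ and $\sigma_1=\sigma$. A bound on $\sigma_s$ becomes a stronger assumption as $s$ grows. The benefit stops at $s=1$.

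**Corollary 9.** *Fix $s\ge0$. For large $\sigma_s/\mu$, the optimal network factor multiplying $\sqrt{\sigma_s/\mu}\,\log(1/\varepsilon)$ under the basic oracle is $t_{\rm rel}^{\max\{2-s,1\}/4}$, up to logarithms.*

*Proof.* For the upper bound, use $\sigma^2\le\sigma_s^2\,t_{\rm rel}^{\max\{1-s,0\}}$ in (3). For the lower bound, apply Theorem 6. If $s\le1$, take $t_1=t_2$ and $\gamma=1$, so that $\sigma_s=O(\bar\delta\,t_2^{s/2})$. If $s\ge1$, take $t_1=1$ and $\gamma=t_2^{-s/2}$, so that $\sigma_s=O(\bar\delta)$. ∎

**Standard networks:** For lazy simple random walks, the usual estimates of $t_{\rm rel}$ and $t_{\rm hit}$ (Aldous and Fill, 2002) give the following orders for the factor multiplying $\sqrt{\beta_+/\mu}$. The last column is proved in Appendix A.2, for even $m$ and, in the first two rows, side lengths divisible by four.

| Network | $t_{\rm rel}$ | $t_{\rm hit}$ | Corollary 8 | Lower bound |
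|---|---|---|---|---|
| Cycle | $m^2$ | $m^2$ | $m$ | $m$ |
| Two-dimensional torus | $m$ | $m\log m$ | $\sqrt m\,(\log m)^{1/4}$ | $\sqrt m$ |
| Hypercube | $\log m$ | $m$ | $(m\log m)^{1/4}$ | $m^{1/4}$ |
| Complete graph | $1$ | $m$ | $m^{1/4}$ | $m^{1/4}$ |

**Scope:** We count communications only and assume exact local solves. Theorems 5 and 6 are worst-case statements over networks with the given parameters, like the lower bound of Tian et al. (2022). We do not prove tightness on every graph, and the three-dimensional torus remains open under upper similarity. Theorem 6 does not cover $\gamma=0$, or a uniform bound $\beta$ in place of $\delta$.

---

# Supplementary Material

Appendix A proves Theorems 5 and 6. Appendix B proves Proposition 4 and Theorem 7.

## A LOWER COMPLEXITY BOUNDS

### A.1 Oracle and Common Tools

**Definition 10 (oracle).** Agent $i$ keeps a subspace $\mathcal M_i$, initially $\{0\}$, and outputs a point of it.

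- Between rounds it may, finitely many times, adjoin a point $x$ such that
$$\tau_1x+\tau_2\nabla f_i(x)+\tau_3g\in\operatorname{span}\big\{x',\ \nabla f_i(x'),\ (\nabla^2f_i(x')+D)^{\pm1}x'':\ x',x''\in\mathcal M_i\big\}.$$
Here $g\in\partial r(x)$, all $\tau_j\ge0$, and $\tau_1+\tau_2>0$. The matrix $D$ is a multiple of $I$ (basic oracle) or any diagonal matrix (extended oracle). Inverses are used only when they exist.
- A round replaces $\mathcal M_i$ by the sum of the subspaces of $i$ and its neighbors.

Algorithm 1 uses only the basic oracle.

Our instances have the form $f_i(x)=\frac12x^\top H_ix-\langle g,x\rangle$, with $H_i\succeq\mu I$ and a common $g$. Hence $\Delta_0=\langle g,x^\star\rangle/(2\mu)$. A *walk* is a sequence of agents whose consecutive terms are equal or adjacent. We fix $p=\lfloor\log_{32}(1/\varepsilon)\rfloor\ge1$, so that $\varepsilon\le\frac12 16^{-p}$.

**Lemma 11.** *Let $\mathcal A_i$ be the algebra generated by $H_i$ and the permitted matrices $D$. After $R$ rounds, every stored vector is a linear combination of vectors $A_R\cdots A_0\,g$, where $A_k\in\mathcal A_{i_k}$ and $(i_0,\dots,i_R)$ is a walk.*

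*Proof.* A matrix algebra with identity contains the inverses of its invertible elements. So local computations never leave an $\mathcal A_i$-invariant subspace that contains $g$. Now use induction on $R$. ∎

**Lemma 12.** *Let $\Lambda$ be a positive integer and $\nu>0$. Let $J$ be the Laplacian of a path with $N=(p+1)\Lambda$ vertices and edge weights $b_k>0$. Suppose that $\sum1/b_k\le1/(2\nu\Lambda)$ over any $2\Lambda-1$ consecutive edges. Then $\xi=(\nu I+J)^{-1}e_1$ satisfies*

$$\sum_{k>p\Lambda}\xi_k^2\ \ge\ \frac23\,16^{-p}\,\frac{\xi_1}{\nu}.$$

*Proof.* The matrix $\nu I+J$ is an M-matrix, so $\xi\ge0$. Let $S_k=\sum_{j>k}\xi_j$. Summing the equations for $\xi$ gives $S_0=1/\nu$ and $b_k(\xi_k-\xi_{k+1})=\nu S_k$. Thus $\xi$ is nonincreasing, and $\xi_{k+1}-\xi_{k+2\Lambda}\le S_k/(2\Lambda)$ for $0\le k\le N-2\Lambda$. For such $k$,

$$S_{k+\Lambda}\ge\Lambda\xi_{k+2\Lambda}\ge\Lambda\xi_{k+1}-\tfrac12S_k\ge\tfrac12S_k-S_{k+\Lambda}.$$

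It follows that $S_{p\Lambda}\ge4^{-p}S_0$. The case $k=0$ also gives $\Lambda\xi_1\le\frac32S_0$. By Cauchy–Schwarz, the sum in the lemma is at least $S_{p\Lambda}^2/\Lambda\ge\frac23 16^{-p}S_0\,\xi_1$. ∎

An *$(M,\ell)$-labelling* of a network assigns to each node two vectors $\theta_i^0,\theta_i^1\in\{\pm n^{-1/2}\}^n$, both orthogonal to $1$, such that:

- for $c=0,1$, we have $\sum_i\theta_i^c=0$ and $\frac1m\sum_i\theta_i^c\theta_i^{c\top}\preceq I/M$;
- on any $\ell$ consecutive terms of a walk, at least one of $\theta^0,\theta^1$ is constant.

Let $\Theta_M$ consist of $M$ normalized nonconstant columns of a Sylvester–Hadamard matrix, together with their negatives. Labels that are equidistributed on $\Theta_M$ satisfy the first condition.

We write $\mathcal P_\ell$ for the Laplacian of the unweighted path on $\ell$ vertices. Its nonzero eigenvalues lie in $[4/\ell^2,4]$.

**Lemma 13.** *For all positive integers $M,\ell$, there is a weighted graph on $6M\ell$ nodes with an $(M,\ell)$-labelling. Its Laplacian $\mathcal L_0$ has diagonal entries at most $2$, spectral gap at least $1/(162\ell^2)$, and $(\mathcal L_0^\dagger)_{ii}\le326\ell$ for all $i$.*

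*Proof.* By Marcus et al. (2018), there is a 3-regular bipartite multigraph with $2M$ vertices per side and second adjacency eigenvalue at most $2\sqrt2$. Identify each side with $\Theta_M$. On functions of its edges, let $P_0$ average over edges with the same left endpoint, and $P_1$ over edges with the same right endpoint.

The nonzero eigenvalues of $P_0+P_1$ are those of $I+\frac13\mathrm{Adj}$. Hence $2I-P_0-P_1\succeq I/20$ on $1^\perp$. Take as nodes the pairs (edge, layer), with layers $1,\dots,\ell$, and put

$$\mathcal L_0=I\otimes\mathcal P_\ell+(I-P_0)\otimes e_1e_1^\top+(I-P_1)\otimes e_\ell e_\ell^\top .$$

Let $\theta^0$ and $\theta^1$ be the left and right endpoints of the edge. The label $\theta^1$ changes only by a step inside layer $1$, and $\theta^0$ only by a step inside layer $\ell$. A walk cannot do both in $\ell-1$ steps.

For a function $x$ with layers $x_1,\dots,x_\ell$, put $\mathcal Q=x^\top\mathcal L_0x$. Suppose first that every layer is orthogonal to $1$. Then $\|x_s-x_1\|^2\le\ell\mathcal Q$, and

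$$\tfrac1{20}\|x_1\|^2\le\|(I-P_0)x_1\|^2+\|(I-P_1)x_1\|^2\le2\mathcal Q+2\ell\mathcal Q .$$

So $\|x_s\|^2\le162\ell\mathcal Q$ and $\|x\|^2\le162\ell^2\mathcal Q$. On the complementary invariant subspace, where each layer is constant, $\mathcal L_0$ acts as $\mathcal P_\ell$. This proves the gap.

Finally, let $x\perp1$. Comparing an entry $x(i)$ with the mean of $x$ on its path gives $x(i)^2\le2\|x\|^2/\ell+2\ell\mathcal Q\le326\ell\mathcal Q$. The last claim follows from $(\mathcal L_0^\dagger)_{ii}=\sup_{x\perp1}x(i)^2/\mathcal Q$. ∎

### A.2 Proof of Theorem 5

We show that any network with an $(M,\ell)$-labelling, $M\ge1$, carries an instance with $\beta_+\le\bar\beta$ that requires

$$R=\Omega\big(\ell M^{1/4}\sqrt{\bar\beta/\mu}\,\log(1/\varepsilon)\big).\tag{4}$$

Each site of a quadratic chain becomes a block of coordinates. The block is rigid for $f$, but each agent sees it split into two unconnected halves.

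**Step 1: The losses.** Put

$$b=\bar\beta M,\qquad a=\tfrac18\bar\beta\sqrt M,\qquad\Lambda=\big\lfloor\tfrac12\sqrt{a/\mu}\big\rfloor,\qquad N=(p+1)\Lambda .$$

For $C_0\ge1152$ we have $\Lambda\ge6$. Write $x=(x_1,\dots,x_N)$ with $x_j\in\mathbb R^n$. Let $\zeta_j=\langle1/\sqrt n,x_j\rangle$ and, for agent $i$, let $\phi_j=\langle\theta_i^{\,j\bmod2},x_j\rangle$. Define $g$ by $\langle g,x\rangle=\zeta_1$, and define $H_i\succeq\mu I$ by

$$x^\top H_ix=\mu\|x\|^2+b\big(\|x\|^2-\|\zeta\|^2-\|\phi\|^2\big)+a\sum_{j<N}\big[(\zeta_j-\phi_j)-(\zeta_{j+1}+\phi_{j+1})\big]^2 .$$

The labels have mean zero, so the terms coupling $\zeta$ and $\phi$ vanish on averaging over $i$. Therefore $x_j^\star=\xi_j\,1/\sqrt n$ with $\xi=(\mu I+a\mathcal P_N)^{-1}e_1$, and $\Delta_0=\xi_1/(2\mu)$. Lemma 12 applies with $\nu=\mu$. It shows that outputs supported on the first $p\Lambda$ blocks do not form an $\varepsilon$-solution.

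**Step 2: Upper similarity.** The part of $x^\top H_ix$ that depends on $i$ is

$$\omega_i=-b\|\phi\|^2+a\sum_{j<N}(\phi_j+\phi_{j+1})^2-2a\sum_{j<N}(\zeta_j-\zeta_{j+1})(\phi_j+\phi_{j+1}).$$

Since $a\le b/8$,

$$\omega_i\le-\frac b2\|\phi\|^2+8a\|\zeta\|\|\phi\|\le\frac{32a^2}{b}\|\zeta\|^2=\frac{\bar\beta}2\|\zeta\|^2 .$$

The second-moment bound on the labels gives $\frac1m\sum_i\omega_i\ge-\frac bM(\|x\|^2-\|\zeta\|^2)$. Subtracting, we obtain $x^\top E_ix\le\bar\beta\|x\|^2$.

**Step 3: Propagation.** The quantity $\zeta_j+\phi_j$ involves only the coordinates of block $j$ where the label is positive, and $\zeta_j-\phi_j$ involves only the others. Also, $\zeta_j^2+\phi_j^2$ is half the sum of their squares. Let $\mathcal K_j(i)$ be the span of the first $j-1$ blocks and the positive half of block $j$. This coordinate subspace is therefore invariant under $H_i$ and all diagonal matrices. It depends on $i$ only through $\theta_i^{\,j\bmod2}$.

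Cut a walk from Lemma 11 into at most $R/\ell+1$ segments of at most $\ell$ terms. Suppose a vector is supported on the first $j$ blocks when a segment begins. One label is constant on the segment, so $\mathcal K_{j+1}$ or $\mathcal K_{j+2}$ is common to all its agents. The vector thus stays in the first $j+2$ blocks.

All outputs are therefore supported on the first $3+2R/\ell$ blocks. By Step 1, this number exceeds $p\Lambda\ge6$. Hence $R\ge\ell p\Lambda/4$, which is (4).

**Step 4: The networks.** For Theorem 5, use Lemma 13 with $\ell=\lceil\sqrt{t_1}\rceil$, $M=\lceil t_2/t_1\rceil$ and $W=I-\mathcal L_0/8$. Then $t_{\rm rel}=O(t_1)$, $t_{\rm hit}=O(M\ell^2)=O(t_2)$ and $\ell M^{1/4}\ge(t_1t_2)^{1/4}$.

For the table in Sec. 3.1, note that any network of even order has an $(m/2,1)$-labelling: give the agents distinct elements of $\Theta_{m/2}$. A cycle of length $4\ell$ has a $(1,\ell)$-labelling: let $\theta^0$ take the two values of $\Theta_1$ on two half-cycles, and let $\theta^1$ be its quarter turn. A torus inherits this labelling through its first coordinate. ∎

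### A.3 Proof of Theorem 6

Each small group of agents holds its own copy of a stiff chain. The copies nearly coincide on the low modes of the chain and are nearly orthogonal on the high modes. A group can advance along its copy only one site at a time. Combining copies allows longer jumps, but repeated jumps require crossing the network.

Put $h=\lceil\sqrt{t_1}\rceil$, $K=\lceil\sqrt{t_2/t_1}\rceil$ and $\ell=Kh\le4\sqrt{t_2}$. Also put

$$M=\Big\lceil\frac{144K^2}{\gamma^2}\Big\rceil,\quad b=\frac{\bar\delta K}{10},\quad a=\frac{2b}{K^2},\quad\Lambda=K\Big\lfloor\sqrt{\frac a{48\mu}}\Big\rfloor,\quad N=(p+1)\Lambda .$$

For $C_0\ge480$ we have $a\ge48\mu$, so $\Lambda\ge K$.

**Step 1: The network.** The agents are the pairs $(i,s)$, where $i$ is a node of the graph in Lemma 13 and $s\in[3h]$. Let

$$\mathcal L=\tfrac18(\mathcal L_0\otimes I+I\otimes\mathcal P_{3h}),\qquad W=I-\mathcal L .$$

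Then $t_{\rm rel}=O(t_2)$. Call $\{i\}\times[3h]$ a *fiber*. A vector with mean zero on every fiber is a combination of eigenvectors of $\mathcal L$ with eigenvalues at least $1/(18h^2)\ge1/(72t_1)$.

**Step 2: A chain with a gap in its spectrum.** Let $J$ be the Laplacian of the path on $[N]$ whose edge $(k,k+1)$ has weight $b/(2K)$ if $K$ divides $k$, and weight $b$ otherwise.

The Laplacian of the strong edges alone has its nonzero eigenvalues at least $4b/K^2=2a$. Its kernel consists of the vectors that are constant on each run of $K$ vertices, and on that kernel $x^\top Jx\le a\|x\|^2$. By the min–max principle,

$$\operatorname{spec}J\subset[0,a]\cup[2a,4b].$$

Any $2\Lambda-1$ consecutive edges have $\sum1/b_k\le6\Lambda/b$. Since $24\mu\Lambda^2\le b$, Lemma 12 applies for every $\nu\le2\mu$.

We now separate the two bands by a polynomial. With $T_K$ the Chebyshev polynomial, let

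$$\chi(t)=\tfrac1{36}\,T_K\big(1+\tfrac{2a-t}{2b}\big)^2 .$$

On $[2a,4b]$ we have $0\le\chi\le1/36$. On $[-a,a]$ we have $1/9\le\chi\le1$, because $T_K(1+K^{-2})\ge2$ and $T_K(1+3K^{-2})\le\cosh\sqrt6<6$.

Let $n'=\lceil648\ln M\rceil$ and $\psi(t)=\Pr[\mathrm{Bin}(n',\chi(t))\le n'/18]$. This is a polynomial of degree at most $w\triangleq2Kn'$. By Hoeffding's inequality,

$$0\le\psi\le\tfrac1M\ \text{ on }[-a,a],\qquad1-\tfrac1M\le\psi\le1\ \text{ on }[2a,4b].$$

Put $q=1-\psi^2$, $S=\psi(J)$ and $\Gamma=q(J)^{1/2}$. Checking the two bands separately, and using $8b/M\le a$, gives

$$\Gamma J\Gamma\preceq aI,\qquad\|SJ\Gamma\|\le4b\sqrt{2/M}.\tag{5}$$

**Step 3: The losses.** Give $k\in[N]$ the color $c(k)=\lceil k/(4w)\rceil\bmod2$. The ambient space is $\mathbb R^N\oplus(\mathbb R^N\otimes\mathbb R^n)$. Define

$$V_ie_k=e_k\otimes\theta_i^{c(k)},\qquad U_iv=(\Gamma v,\,V_iSv),\qquad\bar Uv=(\Gamma v,0).$$

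The maps $V_i$ and $U_i$ are isometries, and $\bar U^\top U_i=\bar U^\top\bar U=q(J)$.

Split $J=J_{\rm odd}+J_{\rm even}$ by the parity of the edges. Let $J_s=3J_{\rm odd}$ for $s\le h$, let $J_s=0$ for $h<s\le2h$, and let $J_s=3J_{\rm even}$ for $s>2h$. The $J_s$ average to $J$, and $0\preceq J_s\preceq3J$. Set

$$H_{i,s}=\mu I+U_iJ_sU_i^\top .$$

The $V_i$ average to zero. So the mean Hessian is block diagonal, with first block $\mu I+Jq(J)$.

By continuity, there is $\nu\in[\mu,2\mu]$ with $\nu q(-\nu)=\mu$. Then $\pi(t)=(\mu+tq(t))/(t+\nu)$ is a polynomial of degree at most $2w$. Take $g=\bar U\pi(J)e_1$. With $\xi=(\nu I+J)^{-1}e_1$, we get $x^\star=\bar U\xi$ and

$$2\mu\Delta_0=\xi^\top q(J)\big(\mu I+Jq(J)\big)\xi\le\xi^\top(\nu I+J)\xi=\xi_1 .$$

In particular, $\Delta_0\le\xi_1/\nu$.

**Step 4: Similarity.** Let $v=(v_0,v_1)$ be a unit vector, so that $U_i^\top v=\Gamma v_0+SV_i^\top v_1$. The root mean square of $\|V_i^\top v_1\|$ over $i$ is at most $M^{-1/2}$. By (5), $\|J_s\Gamma\|^2\le12b\cdot3a\le(9b/K)^2$. A variance is at most the corresponding second moment, so

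$$\|\mathbf Ev\|\le\frac{9b}K+\frac{12b}{\sqrt M}\le\frac{10b}K=\bar\delta .$$

The mean of $\mathbf Ev$ on fiber $i$ equals $U_iJU_i^\top v$ minus its average over $i$. The vector $(\Gamma J\Gamma v_0,0)$ does not depend on $i$, and

$$U_iJU_i^\top v-(\Gamma J\Gamma v_0,0)=(0,V_iSJ\Gamma v_0)+U_iJSV_i^\top v_1 .$$

By (5), the fiber means therefore have root mean square at most $4b(\sqrt2+1)/\sqrt M\le\gamma\bar\delta$. By Step 1, the instance is $(\bar\delta,72t_1,\gamma)$-oscillating.

**Step 5: Propagation.** Let $\mathcal F_k=\operatorname{span}(e_1,\dots,e_k)$, with $\mathcal F_k=\mathbb R^N$ for $k\ge N$. We have

$$Q_{ij}\triangleq U_i^\top U_j=I-SD_{ij}S,\qquad D_{ij}=\operatorname{diag}\big(1-\langle\theta_i^{c(k)},\theta_j^{c(k)}\rangle\big)_{k\in[N]}.$$

The matrix $S$ has bandwidth $w$, so $Q_{ij}\mathcal F_k\subset\mathcal F_{k+2w}$.

Suppose $\theta_i^c=\theta_j^c$, and let $(k_0,k_0+4w]$ be a run of color $c$. Then $D_{ij}$ maps $\mathcal F_{k_0+4w}$ into $\mathcal F_{k_0}$. Hence

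$$Q_{ij}\mathcal F_k\subset\mathcal F_k\qquad\text{for }k_0+w\le k\le k_0+3w.\tag{6}$$

Every element of $\mathcal A_{(i,s)}$ is a multiple of $I$ plus $U_iBU_i^\top$, with $B$ a polynomial in $J_s$. Expand the products in Lemma 11. For any output $x$, the vector $\bar U^\top x$ is then a combination of $q(J)\pi(J)e_1$ and vectors

$$q(J)\,B_j\,Q_{i_ji_{j-1}}\cdots Q_{i_2i_1}\,B_1\,q(J)\pi(J)e_1,$$

where the agents form a subsequence of a walk with $R+1$ terms.

Cut the walk into at most $R/\ell+1$ segments of at most $\ell$ terms. Cut each segment into at most $K$ pieces of at most $h$ terms. On a segment, some label $\theta^c$ is constant. On a piece, at most one of $J_{\rm odd},J_{\rm even}$ occurs. So, for every $k$, either $\mathcal F_k$ or $\mathcal F_{k+1}$ is invariant under all the factors $B$ of that piece.

Suppose the vector lies in $\mathcal F_k$ when a segment begins. Increase $k$ by less than $8w$ so that $k=k_0+w$ for a run of color $c$. By (6), each piece then adds at most one to $k$. Since $K\le w$, the index stays in the range of (6) throughout the segment.

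A segment and the factor $Q$ that follows it thus add at most $11w$. The factors $q(J)$ and $\pi(J)$ add $6w$ in total. Consequently,

$$\bar U^\top x\in\mathcal F_k\quad\text{for some }k\le18w(1+R/\ell).$$

**Step 6: Conclusion.** Suppose that $18w(1+R/\ell)\le p\Lambda$. The polynomial $q(t)-q(-\nu)$ is divisible by $t+\nu$. So $\bar U^\top x^\star=q(J)\xi$ differs from $q(-\nu)\xi$ by an element of $\mathcal F_{2w}$. Using $\|\bar U\|\le1$, $q(-\nu)\ge0.99$ and Lemma 12, every output satisfies

$$\|x-x^\star\|^2\ge q(-\nu)^2\sum_{k>p\Lambda}\xi_k^2>\tfrac12\,16^{-p}\Delta_0\ge\varepsilon\Delta_0 .$$

An $\varepsilon$-solution therefore requires

$$R+\ell>\frac{\ell p\Lambda}{18w}=\Omega\Big(\frac{p}{\log M}\sqrt{\frac{\ell h\,\bar\delta}{\mu}}\Big).$$

Since $\ell h\ge\sqrt{t_1t_2}$ and $\log M=O\big(\log\frac{2t_2}{\gamma t_1}\big)$, the theorem follows. ∎

## B PROOF OF PROPOSITION 4 AND THEOREM 7

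### B.1 Proof of Proposition 4

Fix $x$ and a unit vector $v$, and let $\mathbf g=\mathbf E(x)v$. This vector has mean zero. Parts 1 and 3 follow by expanding $\mathbf g$ in eigenvectors of $\mathcal L$, and from $\|E_i\|\le L_{\rm mx}$.

For part 4, let $\mathbf x'$ be $\mathbf x$ with its group means subtracted. Then $\langle\mathbf g,\mathbf x\rangle=\langle\mathbf g,\mathbf x'\rangle\le\delta\sqrt t\,\|\mathbf x\|_{\mathcal L}$ for all $\mathbf x$. The claim follows by duality.

For part 2, let $G_i=\beta_+I-E_i\succeq0$, so that $\sum_iG_i=m\beta_+I$. For any $\phi\in\mathbb R^m$, the matrix $\sum_i\begin{pmatrix}1&\phi_i\\\phi_i&\phi_i^2\end{pmatrix}\otimes G_i$ is positive semidefinite. Its Schur complement gives Kadison's inequality,

$$\Big(\sum_i\phi_iG_i\Big)^2\preceq m\beta_+\sum_i\phi_i^2G_i .$$

Write $\mathcal L^\dagger=\sum_k\phi^k\phi^{k\top}$ with each $\phi^k\perp1$. Then

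$$\|\mathbf g\|^2_{\mathcal L^\dagger}=\frac1m\sum_k\Big\|\sum_i\phi_i^kG_iv\Big\|^2\le\beta_+\sum_i\mathcal L^\dagger_{ii}\,v^\top G_iv\le\beta_+^2\,t_{\rm hit}.$$

Replacing $\mathcal L^\dagger$ by $I-11^\top/m$ gives $\delta^2\le m\beta_+^2$. ∎

### B.2 Sketch of the Proof of Theorem 7

Step 1 shows that, with consensual inputs and the exact gradient, the average of (2) satisfies the inequality of a proximal step. Step 2 inserts it into the usual potential for accelerated proximal steps (e.g., Lin et al., 2015). Step 3 controls the consensus, tracking and solver errors.

### B.3 Step 1: The Averaged Coupled Step

Let $P(z)$ be the average of the blocks of $\mathbf T(z,\nabla f(z))$.

**Lemma 14.** *If $\tau\lambda\ge\sigma^2$, then $p=P(z)$ satisfies, for all $x$,*

$$u(p)+\Big(\frac\tau2+\frac\mu4\Big)\|x-p\|^2\le u(x)+\frac\tau2\|x-z\|^2 .\tag{7}$$

*Proof.* Let $\mathbf x=\mathbf T(z,\nabla f(z))$ and

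$$u_i(x)=f(z)+\langle\nabla f(z),x-z\rangle+D_i(x,z)+r(x).$$

These functions are convex and average to $u$. Optimality in (2) means that $\tau(z-x_i)-\lambda(\mathcal L\mathbf x)_i\in\partial u_i(x_i)$. Averaging the subgradient inequalities gives

$$u(x)\ge\frac1m\sum_iu_i(x_i)+\tau\langle z-p,x-p\rangle+\tau\|\mathbf x_\perp\|^2+\lambda\|\mathbf x\|_{\mathcal L}^2 .\tag{8}$$

Convexity of $f_i$ gives $D_i(x_i,z)\ge D_i(p,z)+\langle\nabla f_i(p)-\nabla f_i(z),x_i-p\rangle$. Average this over $i$, and use Jensen's inequality for $r$ and $\sum_i(x_i-p)=0$. We obtain

$$\frac1m\sum_iu_i(x_i)\ge u(p)+\int_0^1\big\langle\mathbf E\big(z+t(p-z)\big)(p-z),\,\mathbf x\big\rangle\,dt\ge u(p)-\sigma\|p-z\|\,\|\mathbf x\|_{\mathcal L}.$$

Substitute this in (8) and minimize over $\|\mathbf x\|_{\mathcal L}$. Since $\sigma^2/(4\lambda)\le\tau/4$,

$$u(x)\ge u(p)+\tau\langle z-p,x-p\rangle-\frac\tau4\|p-z\|^2\qquad\text{for all }x.$$

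Apply this at $(x+p)/2$, and use $u(\frac{x+p}2)\le\frac12u(x)+\frac12u(p)-\frac\mu8\|x-p\|^2$. The result is

$$u(x)\ge u(p)+\tau\langle z-p,x-p\rangle-\frac\tau2\|p-z\|^2+\frac\mu4\|x-p\|^2,$$

which rearranges to (7). ∎

Under the tuning of Theorem 7, $\tau\lambda=\tau^2t_{\rm rel}\ge\sigma^2$, so the lemma applies.

### B.4 Step 2: Outer Loop

Put $p^{-1}=p^0=\bar x^{-1}=0$, and $p^{k+1}=P(\bar z^k)$ for $k\ge0$. Define

$$v^k=p^{k-1}+\frac{p^k-p^{k-1}}\alpha,\qquad V_k=u(p^k)-u^\star+\frac\mu4\|v^k-x^\star\|^2,\qquad\Phi_k=2\sqrt{V_k/\mu}.$$

Both $p^k$ and $v^k$ lie within $\Phi_k$ of $x^\star$. So does their convex combination

$$\tilde z^k\triangleq\frac{p^k+\alpha v^k}{1+\alpha}=p^k+\frac{1-\alpha}{1+\alpha}(p^k-p^{k-1}).$$

With $d_k=\|\bar x^k-p^k\|$, step (S.2) gives $\|\bar z^k-\tilde z^k\|\le2d_k+d_{k-1}$.

Apply (7) with $z=\bar z^k$ and $x=(1-\alpha)p^k+\alpha x^\star$. Since $x-p^{k+1}=\alpha(x^\star-v^{k+1})$, we get

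$$V_{k+1}\le u(x)-u^\star+\frac\tau2\|x-\bar z^k\|^2 .$$

We have $\tilde z^k-x=\frac\alpha{1+\alpha}[(v^k-x^\star)+\alpha(p^k-x^\star)]$ and $\tau\alpha^2=\frac\mu2(1-\alpha^2)$. Convexity of the squared norm and strong convexity of $u$ then give

$$\frac\tau2\|x-\tilde z^k\|^2\le\frac{\mu(1-\alpha)}4\big(\|v^k-x^\star\|^2+\alpha\|p^k-x^\star\|^2\big),$$

$$u(x)-u^\star\le(1-\alpha)\big(u(p^k)-u^\star\big)-\frac{\mu\alpha(1-\alpha)}2\|p^k-x^\star\|^2 .$$

The right-hand sides sum to at most $(1-\alpha)V_k$. By Minkowski's inequality,

$$\Phi_{k+1}\le(1-\alpha/2)\,\Phi_k+\sqrt{2\tau/\mu}\,(2d_k+d_{k-1}).\tag{9}$$

### B.5 Step 3: Consensus, Tracking and Solver Errors

Write $X\lesssim Y$ if $X\le(2\kappa_{\rm mx})^{C'}Y$ for an absolute constant $C'$, independent of $k$ and $\eta$. Let $B=\sqrt{6\Delta_0}$. Since $V_0\le\frac32(u(0)-u^\star)$, we have $\|x^\star\|\le\Phi_0\le B$. For $k\ge0$, put

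$$c_k=\|\mathbf x_\perp^k\|+\|\mathbf z_\perp^k\|+\frac{\|\mathbf y^k_\perp\|}\mu,\qquad s_k=\|\mathbf z^k-x^\star\|+c_k,\qquad\epsilon_k=c_k+d_k+d_{k-1}.$$

Set $s_k=B$ for $k<0$. The initialization gives $c_0\le\eta B$.

Problem (2) is $\tau$-strongly convex. Up to a constant, it depends on its inputs only through the linear term $\mathbf y-\nabla F(\mathbf z)-\tau\mathbf z$. Hence

$$\|\mathbf T(\mathbf z,\mathbf y)-\mathbf T(\mathbf z',\mathbf y')\|\le2\kappa_{\rm mx}\|\mathbf z-\mathbf z'\|+\|\mathbf y-\mathbf y'\|/\mu .$$

Also $\mathbf T(x^\star,\nabla f(x^\star))=x^\star$. Step (S.3) preserves the identity $\bar y^k=\frac1m\sum_i\nabla f_i(z_i^k)$, so $\|\mathbf y^k-\nabla f(\bar z^k)\|\le\|\mathbf y_\perp^k\|+L_{\rm mx}\|\mathbf z_\perp^k\|$. Therefore

$$\|\mathbf T^k-\mathbf T(\bar z^k,\nabla f(\bar z^k))\|\lesssim c_k,\qquad\|\mathbf T^k-x^\star\|\lesssim s_k .$$

By (S.1), $\|\hat{\mathbf x}-\mathbf T^k\|\lesssim\eta s_k$. The matrix $\widehat W$ preserves averages and contracts disagreement by $\eta$. Thus

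$$\|\mathbf x^{k+1}-x^\star\|\lesssim s_k,\qquad\|\mathbf x_\perp^{k+1}\|\lesssim\eta s_k,\qquad d_{k+1}\lesssim c_k+\eta s_k .$$

The first two bounds also hold for $k=-1$. Extrapolation then gives $\|\mathbf z^{k+1}-x^\star\|\lesssim s_k+s_{k-1}$ and $\|\mathbf z^{k+1}_\perp\|\lesssim\eta(s_k+s_{k-1})$. From (S.3),

$$\|\mathbf y_\perp^{k+1}\|\le\eta\big(\|\mathbf y_\perp^k\|+L_{\rm mx}\|\mathbf z^{k+1}-\mathbf z^k\|\big).$$

Hence $c_{k+1}\lesssim\eta(s_k+s_{k-1})$.

Combining these estimates with Step 2, there is $A=(2\kappa_{\rm mx})^{O(1)}\ge1$ such that, for all $k\ge0$,

$$\epsilon_k\le A\eta\max_{1\le j\le4}s_{k-j},\qquad s_k\le A(\Phi_k+\epsilon_k),\qquad\Phi_{k+1}\le(1-\alpha/2)\Phi_k+A\epsilon_k .\tag{10}$$

Since $\alpha\ge(3\kappa_{\rm mx})^{-1/2}$, a large enough $C$ ensures $\eta\le\alpha/(32A^3)$. Let $q=1-\alpha/4$, so that $q^{-4}\le4$.

We prove by induction on $k$ that $\Phi_k\le Bq^k$ and that $s_j\le2ABq^j$ for all $j<k$. Both hold for $k=0$. If they hold for $k$, the three inequalities in (10) give, in order,

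$$\epsilon_k\le8A^2\eta Bq^k\le\frac{\alpha}{4A}Bq^k,\qquad s_k\le2ABq^k,\qquad\Phi_{k+1}\le Bq^{k+1}.$$

This completes the induction. It follows that $\|\mathbf x^k-x^\star\|\le\Phi_k+\epsilon_k\le2Bq^k$, which is the first claim of Theorem 7.

An $\varepsilon$-solution is thus reached after $O(\sqrt{\tau/\mu}\,\log1/\varepsilon)$ iterations. By Sec. 2.2, each iteration takes $O(\sqrt{t_{\rm rel}}\log(2\kappa_{\rm mx}))$ rounds. Setting $\tau=\max\{\mu,\sigma/\sqrt{t_{\rm rel}}\}$ gives (3). ∎
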